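\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\given}{\,|\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{\mathrm{tv}}

\title{Tracking a Running Maximum to Justify\\ Recycled Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishimura and Dunson showed that the intermediate states computed by Hamiltonian Monte Carlo can be recycled as draws from the target distribution. They reduce their general recycling theorem to the ergodic decomposition and pointwise ergodic theorems. We give a direct proof that quotes neither and is about as long as the reduction alone. It consists of two calculations with classical origins: the event that certain partial sums are unbounded is independent of the first iteration, and a recursion for their running maximum then forces this event to have probability zero. One argument covers fixed and random numbers of recycled states, and all integrable test functions. Its tools are the Markov property and dominated convergence.
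\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) is a standard method for sampling from a smooth positive density $\pi_\theta$ on $\mathbb{R}^d$ \citep{duane87,neal11}. It pairs the position $\theta$ with a momentum $p$ and targets $\pi=\pi_\theta\times\mathcal{N}(0,M)$. A proposal is obtained by iterating the leapfrog map $F$, which performs the updates
\begin{equation}
p\leftarrow p+\tfrac{\epsilon}{2}\nabla\log\pi_\theta(\theta),\qquad
\theta\leftarrow\theta+\epsilon M^{-1}p,\qquad
p\leftarrow p+\tfrac{\epsilon}{2}\nabla\log\pi_\theta(\theta).
\end{equation}
Ordinarily only the last iterate is used. \citet{nd20} proved that every iterate may enter the Monte Carlo average, provided that each receives its own Metropolis test. The method has since found use in lattice gauge theory \citep{eichhorn26}.

Their main result, Theorem~3 of their paper, concerns any uniquely ergodic chain that produces extra states through kernels preserving $\pi$. Its proof constructs a stationary law for the vector of all outputs and shows that this law is unique. The ergodic decomposition theorem then gives ergodicity, and the pointwise ergodic theorem gives convergence. Random path lengths are treated by repeating the construction on a larger space and taking separate limits of a numerator and a denominator. The difficulty lies in the quoted results. Indeed, when the only recycled state is the next state of the chain, the recycling theorem is itself the pointwise ergodic theorem for uniquely ergodic Markov chains.

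The proof in this article removes both the reduction and the quoted results. It does not establish uniqueness or ergodicity for the enlarged chain. It uses no ergodic theorem, martingale limit theorem or law of large numbers, even for the original chain or the path lengths. The other consistency proofs we know for estimators of this kind all start from an ergodic theorem. \citet{dj09} combine one with the Poisson equation and a martingale strong law. \citet{rs20}, adapting an argument of \citet{vhf20}, first transfer Harris recurrence to an augmented chain. The streamlined treatments of Markov chain averages by \citet{ag11} and \citet{forre26} also take Birkhoff's theorem as given.

The idea closest to ours is the recursion for running maxima due to \citet{garsia65}, in the form used by \citet[Theorem~4.1.2]{kh95} to prove Birkhoff's theorem; see also \citet{kp06}. Deducing a strong law from one-sided boundedness of partial sums is also the starting point of \citet{curien21}. Our other calculation is the classical one showing that a bounded harmonic function is constant along a stationary chain; see \citet[Chapter~5]{dmps18} for the surrounding theory. Neither device is new. Our contribution is to apply both to a single event, which proves the recycling theorem without the general theory normally built from them.

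\section{Recycling in Hamiltonian Monte Carlo}

We state the algorithm of \citet{nd20} with a path length drawn from a fixed law $\lambda$ on $\{1,\ldots,K\}$. A constant path length is a special case. Write $R(\theta,p)=(\theta,-p)$.

\begin{algo}[Recycled HMC]\label{alg:hmc}
Given the current state $x_{i-1}$, iteration $i$ proceeds as follows.
\begin{enumerate}
\item Replace the momentum of $x_{i-1}$ by a fresh draw from $\mathcal{N}(0,M)$ and call the result $w$. Independently draw $L_i\sim\lambda$.
\item For $k=1,\ldots,L_i$, let $z_k^{(i)}=F^kw$ with probability $\min\{1,\pi(F^kw)/\pi(w)\}$, and let $z_k^{(i)}=Rw$ otherwise.
\item Continue from $x_i=z_{L_i}^{(i)}$.
\end{enumerate}
\end{algo}

Expectations are estimated with the empirical measure
\begin{equation}\label{eq:empirical}
\widehat\pi_N=\frac{1}{L_1+\cdots+L_N}\sum_{i=1}^N\sum_{k=1}^{L_i}\delta_{z_k^{(i)}}.
\end{equation}
The following statement corresponds to Theorems~1 and~2 of \citet{nd20}. We derive it from the general theorem in the next section.

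\begin{theorem}\label{thm:hmc}
Suppose that $\pi_\theta$ is the only invariant probability measure of the chain formed by the positions of $x_0,x_1,\ldots$ in Algorithm~\ref{alg:hmc}. Then, from $\pi$-almost every starting point, $\widehat\pi_N\to\pi$ weakly with probability one.
\end{theorem}

The uniqueness assumption and the condition on the starting point are implicit in the original statements. We have also reversed the momentum on rejection. This changes no position, but it is needed for the pairs $(\theta,p)$ to have the right law. Appendix~\ref{app:examples} shows that none of these three points can be omitted.

\section{Theory of Recycling via a Running Maximum}

Let $\Omega$ be a measurable space. We write $\mu(f)=\int f\,\dd\mu$, $\mu P=\int P(\cdot\given x)\,\mu(\dd x)$ and $\E[Y;A]=\E[Y\mathbf{1}_A]$. One iteration of a recycling scheme is a kernel $Q$ that takes a state $x\in\Omega$ to a random vector $z=(z_0,\ldots,z_L)$ of states, with $1\le L\le K$. Starting from $x_0$, the scheme draws $z^{(i)}\sim Q(\cdot\given x_{i-1})$ conditionally on the past and sets $x_i=z_0^{(i)}$. The remaining $L_i$ coordinates enter \eqref{eq:empirical}. The coordinates may depend on one another in any way. Let $\Prob_x$ be the law of the scheme started at $x_0=x$.

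\begin{theorem}\label{thm:main}
Let $P_0,\ldots,P_K$ be transition kernels preserving a probability measure $\pi$, and assume that $P_0$ preserves no other probability measure. Suppose that under $Q(\cdot\given x)$,
\begin{enumerate}
\item[(i)] $z_0$ has law $P_0(\cdot\given x)$;
\item[(ii)] the law of $L$ does not depend on $x$, and given $L=\ell$, the state $z_k$ has law $P_k(\cdot\given x)$ for $1\le k\le\ell$.
\end{enumerate}
Then, for each $\pi$-integrable $f:\Omega\to\mathbb{R}$ and $\pi$-almost every $x$,
\begin{equation}\label{eq:lln}
\widehat\pi_N(f)\to\pi(f)\qquad\Prob_x\text{-almost surely}.
\end{equation}
If $\Omega$ is a separable metric space with its Borel sets, then $\widehat\pi_N\to\pi$ weakly, $\Prob_x$-almost surely for $\pi$-almost every $x$. Finally, geometric or uniform ergodicity of $P_0$ implies the same property for the chain $\{z^{(i)}\}$.
\end{theorem}

\begin{proof}
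Let $x_0\sim\pi$, so that $\Prob=\int\Prob_x\,\pi(\dd x)$. Then $x_1\sim\pi$, and hence the shifted sequence $(x_1,z^{(2)},z^{(3)},\ldots)$ has the same law as $(x_0,z^{(1)},z^{(2)},\ldots)$. Fix $\eta>0$ and put
\[
Y_i=\sum_{k=1}^{L_i}\big\{f(z_k^{(i)})-\pi(f)-\eta\big\},\qquad
S_n=Y_1+\cdots+Y_n,\qquad
A=\Big\{\sup_nS_n=\infty\Big\}.
\]
The event $A$ is unchanged by the shift. By (ii) and $\pi P_k=\pi$, the variable $Y_1$ is integrable with mean $-\eta\,\E L_1<0$. To prove \eqref{eq:lln} it suffices to show that $\Prob(A)=0$. Indeed, outside $A$, dividing $S_N$ by $L_1+\cdots+L_N\ge N$ gives $\limsup_N\widehat\pi_N(f)\le\pi(f)+\eta$, and we can apply this to $\pm f$ with $\eta=1,\frac12,\frac13,\ldots$

\emph{The event $A$ is independent of $Y_1$.} Let $h(x)=\Prob_x(A)$. The Markov property gives $\Prob(A\given x_0,z^{(1)})=h(x_1)$, so we must show that $h(x_1)$ is almost surely constant. Since $\E[h(x_1)\given x_0]=h(x_0)$,
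\begin{equation}\label{eq:harmonic}
\E\big[\{h(x_1)-h(x_0)\}^2\big]=\E\big[h(x_1)^2\big]-\E\big[h(x_0)^2\big]=0.
\end{equation}
Thus $\E[h(x_0);x_1\in B]=\E[h(x_1);x_1\in B]$ for every measurable $B$, which says that $P_0$ preserves the finite measure $h\,\dd\pi$. By uniqueness this measure is a multiple of $\pi$, as required.

\emph{The event $A$ is null.} Let $W_n=\max(0,S_1,\ldots,S_n)$, and let $W_n'$ be the same quantity for the shifted sequence. Then $W_{n+1}=\max(0,Y_1+W_n')$ and $\E[W_n;A]=\E[W_n';A]$. Therefore
\begin{equation}\label{eq:maximum}
0\le\E[W_{n+1}-W_n;A]=\E[\max(-W_n',Y_1);A]\;\longrightarrow\;\E[Y_1;A]=\Prob(A)\,\E Y_1.
\end{equation}
The limit holds because $W_n'\to\infty$ on $A$ and $|\max(-W_n',Y_1)|\le|Y_1|$. As $\E Y_1<0$, we obtain $\Prob(A)=0$, which proves \eqref{eq:lln}.

For weak convergence, apply \eqref{eq:lln} to the indicators of the countably many finite unions $U$ of sets from a countable base. Outside one null set, every open $G$ satisfies $\liminf_N\widehat\pi_N(G)\ge\sup_{U\subset G}\pi(U)=\pi(G)$. This is the portmanteau criterion.

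For the rates, $\pi Q$ is stationary for $\{z^{(i)}\}$ because its $z_0$-marginal is $\pi$. Under $\Prob_x$ the vector $z^{(n)}$ has law $\delta_xP_0^{n-1}Q$, and applying a kernel cannot increase total variation distance. Hence
\begin{equation}\label{eq:rate}
\|\Prob_x(z^{(n)}\in\cdot)-\pi Q\|_{\tv}\le\|P_0^{n-1}(\cdot\given x)-\pi\|_{\tv}.
\end{equation}
A bound $C(x)\rho^n$ for $P_0$ thus gives the bound $C(z_0)\rho^{n-1}$ from an initial vector $z$, with $C$ constant in the uniform case.
\end{proof}

With $L\equiv K$, Theorem~\ref{thm:main} is Theorem~3 of \citet{nd20}. With random $L$, it contains the extension in their Appendix~A. Including an initial vector in the average, as they do, has no effect on the limit. The argument for \eqref{eq:rate} is theirs, apart from a corrected exponent, and is an instance of the de-initializing principle of \citet{rr01}.

Under the usual convergence assumptions there are no exceptional starting points. The reason is standard \citep[compare][Proposition~17.1.6]{mt09}. Let $g(x)$ be the $\Prob_x$-probability that the convergence in \eqref{eq:lln} fails, so that $B=\{g>0\}$ is $\pi$-null. Failure is unaffected by deleting finitely many iterations, and so
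\[
g(x)=\E_x[g(x_n)]\le P_0^n(B\given x)\qquad\text{for every }n.
\]
Both convergence statements therefore hold from any $x$ such that $\inf_nP_0^n(B\given x)=0$ for all $\pi$-null sets $B$. This includes every $x$ from which the original chain converges to $\pi$ in total variation. It also includes every $x$ from which that chain obeys the law of large numbers for bounded measurable functions.

\begin{proof}[Proof of Theorem~\ref{thm:hmc}]
Let $P_k$ be the kernel taking $x_{i-1}$ to $z_k^{(i)}$ when $L_i\ge k$, and let $P_0=\sum_\ell\lambda(\ell)P_\ell$. Conditions (i) and (ii) hold by construction. The map $F$ is a composition of shears, so it preserves volume. If $x_{i-1}\sim\pi$, the refreshed state also has law $\pi$, and $z_k^{(i)}$ has density
\begin{equation}\label{eq:density}
a_k(F^{-k}w)+\pi(Rw)-a_k(Rw),\qquad\text{where }a_k(w)=\min\{\pi(w),\pi(F^kw)\}.
\end{equation}
The identities $\pi(Rw)=\pi(w)$ and $FR=RF^{-1}$ give $a_k(Rw)=a_k(F^{-k}w)$, so every $P_k$ preserves $\pi$. If $P_0$ preserves a probability measure $\nu$, then $\nu$ has position marginal $\pi_\theta$ by assumption. Since $P_0$ ignores the incoming momentum, $\nu=\nu P_0=\pi P_0=\pi$. Theorem~\ref{thm:main} now applies.
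\end{proof}

\section{Recycling in the No-U-Turn Sampler}

Iteration $i$ of the no-U-turn sampler \citep{hg14} produces a finite nonempty set $\mathcal{A}_i$ of acceptable states. Recycling here rests on a property of that sampler, recorded as Fact~1 by \citet{nd20}: if $x_{i-1}\sim\pi$, a uniform draw from $\mathcal{A}_i$ has law $\pi$. Consider any sampler with this property whose only invariant probability measure is $\pi$. Theorem~\ref{thm:main} justifies keeping $K$ marginally uniform draws from each $\mathcal{A}_i$.

The same proof also handles the Rao--Blackwellized estimator, which averages over all of $\mathcal{A}_i$. Take $z^{(i)}=(x_i,\mathcal{A}_i)$ and
\[
Y_i=\frac{1}{|\mathcal{A}_i|}\sum_{w\in\mathcal{A}_i}f(w)-\pi(f)-\eta .
\]
The calculations \eqref{eq:harmonic} and \eqref{eq:maximum} require only that $Y_i$ be a fixed function of $z^{(i)}$, integrable with negative mean. Here the mean is $-\eta$. Hence $N^{-1}\sum_{i\le N}|\mathcal{A}_i|^{-1}\sum_{w\in\mathcal{A}_i}f(w)\to\pi(f)$ almost surely, from $\pi$-almost every starting point.

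\section{Discussion}

Each assumption of the recycling theorem has one role in the proof. Invariance of $\pi$ under the recycling kernels makes $\E Y_1$ negative. Uniqueness for the driving kernel makes $A$ independent of $Y_1$. Equation \eqref{eq:maximum} shows that the two facts force $\Prob(A)=0$. Because each recycled value is centered before summation, a random denominator needs no limit theorem of its own. Justifying another weighting scheme for a uniquely ergodic sampler thus comes down to computing one expectation over a single stationary iteration.

\appendix

\section{Examples Behind the Precise Statements}\label{app:examples}

These examples explain where our wording differs from that of \citet{nd20}. None is used in the proofs.

\paragraph{Starting points.} The original theorem names no initial law, and its proof gives convergence from $\pi$-almost every point. Convergence from every point can fail. On $\Omega=\{0,1,2,\ldots\}$, take $K=1$ and $z_1=z_0$. Let $P_0$ fix $0$ and send $j$ to $j+1$ for $j\ge1$. The only invariant probability measure is $\delta_0$, yet the chain started at $1$ never visits $0$.

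\paragraph{Uniqueness for HMC.} For a standard normal target on $\mathbb{R}$ with $\epsilon=M=1$,
\[
F(\theta,p)=\big(\tfrac12\theta+p,\;-\tfrac34\theta+\tfrac12p\big),\qquad F^3=-I.
\]
If $L\equiv3$, the last proposal is always accepted and merely negates the position. At least a third of the recycled positions then lie in a fixed two-point set, so $\widehat\pi_N$ does not converge to $\pi$.

\paragraph{Momentum reversal.} Keep this $F$, take $L\equiv1$ and $x_0\sim\pi$, and record $w$ instead of $Rw$ on rejection. The positions remain stationary. As in \eqref{eq:density}, every recycled pair has the continuous density $q(w)=a_1(F^{-1}w)+\pi(w)-a_1(w)$. At $w=(1,1)$,
\[
|F^{-1}w|^2=\tfrac{29}{16}<|w|^2<\tfrac{37}{16}=|Fw|^2,
\]
so $q(w)=2\pi(w)-\pi(Fw)>\pi(w)$. The mean of $\widehat\pi_N$ is therefore $q\ne\pi$ for every $N$, which rules out almost sure weak convergence to $\pi$.

\paragraph{The exponent in \eqref{eq:rate}.} The original proof displays $P_0^n$ in place of $P_0^{n-1}$. Let $\pi$ be uniform on two points, and take $K=1$, $P_0(\cdot\given x)=\pi$ and $P_1(\cdot\given x)=\delta_x$. Then $z^{(1)}$ has law $\pi\times\delta_x$, which differs from $\pi Q=\pi\times\pi$, although $P_0$ reaches $\pi$ in one step. The correction does not affect geometric or uniform ergodicity.

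\end{document}
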